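# Attribute-Distributed Learning With Gaussian Attributes: Linear Rules, Nonlinear Rules, and Sharp Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much more slowly round robin residual refitting (backfitting) can learn a nonlinear rule than a linear one. In the model, $D$ agents hold disjoint groups of $M$ jointly Gaussian attributes with nonsingular covariance, and they compute exact conditional expectations. For two agents, linear rules are known to be the slowest. First, it is shown that for any number of agents, linear rules still determine the worst contraction factor of one sweep. Then, it is shown that they do not determine convergence over many sweeps. For $M\ge D\ge3$, in the worst case over such designs, passing from linear to square-integrable rules multiplies the number of sweeps needed to halve the error by $\Theta(D)$. It divides the asymptotic rate, defined as one minus the spectral radius, by $\Theta(DM^{1-2/D})$. The implied constants are absolute, and quadratic rules attain both orders. The second gap is thus $\Theta(D^2)$ with one attribute per agent, and $\Theta(M^{1/3})$ with three agents. In an explicit example, linear rules have any prescribed asymptotic factor in $(0,1)$, while the product of two attributes has factor $1-O(D^{-2})$.**

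***Index Terms*—Additive models, backfitting, distributed learning, Gauss–Seidel method, lower bounds, numerical range.**

## I. Introduction

In attribute-distributed regression, each agent sees a few attributes of every instance, and the agents together fit a sum of local estimators. The simplest protocol passes the residual from agent to agent, each of which removes the part that it can explain. We call one pass through all the agents a *sweep*. Since every update transmits a residual, the number of sweeps measures the communication spent on training.

Zheng, Kulkarni, and Poor [1] analyzed this protocol with unlimited data. Their Theorem 2 concerns two agents with Gaussian attributes of correlation $\rho$ and a polynomial hidden rule. It shows that each sweep contracts squared distances by $\rho^4$. In their proof, the Hermite component of degree $n$ contracts by $\rho^{4n}$. The linear component is therefore the slowest, and the rate of a nonparametric procedure can be read from a linear regression.

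We ask how far this conclusion extends to $D\ge3$ agents holding $M$ Gaussian attributes in total. There are three natural versions of the question.

1) Do linear rules determine the contraction in a single sweep?
2) Do they determine the number of sweeps needed to halve the error?
3) Do they determine the asymptotic rate of convergence?

For disjoint groups of attributes with nonsingular covariance, we answer all three. The first answer is yes, exactly. The other two are no, and the largest possible gaps have orders $D$ and $DM^{1-2/D}$, respectively.

Section II reviews earlier work. Section III defines the model and states the upper bounds, and Section IV gives designs that attain them. Section V discusses the assumptions, and Section VI concludes. The proofs are in the appendices.

## II. Review of Existing Results

### A. Problems Decided by Linear Functions

The maximal correlation of a Gaussian pair is attained by linear functions [2]. Residual refitting is a method of alternating projections [3], [4], and for two subspaces its error after any number of sweeps is determined by their angle [5]. These facts settle the case of two agents.

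Two related results hold for many variables. The convergence rate of the Gibbs sampler for a Gaussian distribution is the spectral radius of a Gauss–Seidel matrix [6], [7]. That sampler conditions on all blocks but one, whereas an agent conditions on a single block. Closer to our problem, Guo and Zhang [8] proved that nonlinear transformations of the individual Gaussian variables cannot widen the range of eigenvalues of their correlation matrix. Their argument uses Schur products and treats symmetric quadratic forms.

Our Lemma 2 applies their idea to the nonsymmetric form that describes a sweep. Our Lemma 1 is a form of the standard Gauss–Seidel calculation behind the identity of Xu and Zikatanov [9]. Theorem 1 is a short consequence of the two. We know of no earlier work showing that the conclusion fails over many sweeps, or measuring by how much.

### B. Slow Convergence of Cyclic Methods

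Sun and Ye [10] used equicorrelated matrices to show that cyclic coordinate descent can be slower than its randomized version by a factor quadratic in the dimension. The slow mode in our Theorem 3 is a rotation of the same kind. What is new there is a design in which this mode is absent for linear rules and present for quadratic ones. Zou and Ding [11] gave lower bounds for Bayesian backfitting in terms of the sample size, which plays no role here.

We also borrow several ideas from operator theory. Numerical ranges were used to study products of projections in [12] and [13]. The relation between the angle of a sector and the decay of singular values is classical [14]. Fractional integration is a standard source of sectorial operators with one-point spectrum [15]. Blaschke products are used to bound functions of a matrix in terms of its eigenvalues in [16].

## III. Limits on the Gap

### A. Model and Problem Definition

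A *design* is a zero-mean Gaussian vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_D)\in\mathbb R^M$ with nonsingular covariance, divided into $D$ nonempty blocks. Agent $j$ observes $\mathbf x_j$.

Let $\mathcal H_j$ be the space of zero-mean square-integrable functions of $\mathbf x_j$, and let $\mathcal L_j\subset\mathcal H_j$ consist of the linear functions. We allow complex values, which changes no operator norm, and write $\langle f,g\rangle=\mathbb E[f\bar g]$. Put
$$\mathcal H=\mathcal H_1+\dots+\mathcal H_D,\qquad \mathcal L=\mathcal L_1+\dots+\mathcal L_D .$$
The space $\mathcal H$ is closed, by Lemma 2 below.

Agent $j$ replaces the residual $u$ by $u-P_ju$, where $P_ju=\mathbb E[u\mid\mathbf x_j]$. This is Simple Iterative Projection in the ideal model of [1]. One sweep acts on $\mathcal H$ as
$$T=(I-P_D)\cdots(I-P_1).$$
Let $\phi$ be a zero-mean hidden rule of finite variance, and let $\phi^*$ be its projection onto $\mathcal H$. After $t$ sweeps the residual is $\phi-\phi^*+T^t\phi^*$. The mean square error thus exceeds that of the best additive estimator by $\|T^t\phi^*\|^2$.

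The operator $T$ preserves each Hermite degree. Its restriction $T_1$ to $\mathcal L$ is the block Gauss–Seidel iteration for the covariance matrix, measured in the energy norm. The three questions of Section I compare $T$ with $T_1$ through
$$\|T\|,\qquad \tau(T)=\min\{t\ge1:\|T^t\|\le\tfrac12\},\qquad r(T)=\lim_{t\to\infty}\|T^t\|^{1/t}.$$
Each of these quantities is at least as large for $T$ as for $T_1$.

### B. One Sweep

*Theorem 1:* For every design, $\|T\|=\|T_1\|<1$.

Thus the contraction theorem of [1] extends, with a sharp constant, to any number of agents, to vector attributes, and to all square-integrable rules.

For two agents we have $\|T^t\|=\|T\|^{2t-1}$, and likewise for $T_1$ [5], so nothing more can happen. For more agents, the norm of one sweep does not determine the norms of its powers.

### C. Many Sweeps

*Theorem 2:* For every design with $D\ge3$,
$$\tau(T)\le4(D+1)\,\tau(T_1), \tag{1}$$
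$$1-r(T)\ \ge\ \frac{1-r(T_1)}{121\,(D+1)(M+1)^{1-2/D}}. \tag{2}$$

The proofs of Theorems 1 and 2 are in Appendices A and B. Both rest on the fact that $(I-T)^{-1}$ is a compression of a direct sum of copies of $(I-T_1)^{-1}$. Nonlinear rules are therefore controlled by the numerical range of the latter operator, which can be much larger than its spectrum.

## IV. Designs That Attain the Limits

### A. One Attribute per Agent

Let $k=D-2$ and $0<a<1$. Let $X_1,X_2,W_1,\dots,W_k$ be independent standard Gaussian variables, and put
$$U=\frac{X_1+X_2}{\sqrt2},\qquad X_{j+2}=aU+\sqrt{1-a^2}\,W_j\quad(1\le j\le k). \tag{3}$$
Agent $j$ observes $X_j$. In words, two agents hold independent attributes, and the others hold noisy copies of their sum.

*Theorem 3:* For the design (3),
$$r(T_1)=a^2,\qquad \tau(T_1)\le2+\frac{2k}{1-a^2}.$$
Suppose also that $k\ge\max\{8,\,108(1-a^4)/a^4\}$, and put $\eta=144(1-a^4)/(a^8k^2)$. Then the rule $\phi=X_1X_2$ satisfies
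$$\limsup_{t\to\infty}\|T^t\phi^*\|^{1/t}\ge1-\eta/2 .$$
Consequently, $r(T)\ge1-\eta/2$ and $\tau(T)\ge1/\eta$.

For example, take $a^2=1/2$ and $k\ge324$. Linear rules have asymptotic factor $1/2$, and their error is halved within $4k+2$ sweeps. Quadratic rules have asymptotic factor at least $1-864/k^2$, and some need at least $k^2/1728$ sweeps to halve their error.

The mechanism is as follows. For a linear rule, the first two agents remove the common factor $U$ completely. Errors then travel only forward along the other agents, and the iteration is triangular. For a quadratic rule, the first two agents cannot remove the term $X_1X_2$ of $U^2$. This term carries the error from the last agent back to the third, so the error circulates. The proof is in Appendix C.

### B. Any Number of Attributes

With several attributes per agent, a larger gap in the asymptotic rate becomes possible. The next theorem is our main result.

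*Theorem 4:* There are absolute constants $c,C>0$ such that, for all $M\ge D\ge3$,
$$cD\le\sup\frac{\tau(T)}{\tau(T_1)}\le CD, \tag{4}$$
$$c\,DM^{1-2/D}\le\sup\frac{1-r(T_1)}{1-r(T)}\le C\,DM^{1-2/D}. \tag{5}$$
The suprema are over designs with $D$ agents and $M$ attributes. The lower bounds remain valid when $T$ is restricted to polynomials of degree at most two.

The ratio in (5) equals $1$ for two agents. For three agents it is already unbounded, and its supremum has order $M^{1/3}$.

The construction, given in Appendix D, starts from a fractional summation matrix, which has a single eigenvalue and a large numerical range. We build a design whose slow linear modes correspond to the eigenvalues of this matrix, up to a small perturbation. The same design has a quadratic mode that corresponds to a chosen point of the numerical range.

## V. Discussion

### A. The Role of the Assumptions

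Nonsingularity is needed in Theorems 1 and 2. Take independent standard Gaussian $X_1,X_2$, and let $X_3=X_1\cos\vartheta+X_2\sin\vartheta$ with $0<\vartheta<\pi/2$. Then $T_1=0$. On quadratic rules, however, $T$ has the eigenvalue $1-2\sin^2\vartheta\cos^2\vartheta$, which can be arbitrarily close to $1$.

The designs of Appendix D are nonsingular but nearly singular, and both rates in (5) are small for them. Theorem 3 involves no such limit, since $a$ is fixed. The end of Appendix C shows that, with one attribute per agent, $r(T)>r(T_1)$ already occurs for nine agents. We have not determined the least such number.

### B. The Order of the Agents

Suppose that each forward sweep is followed by a backward sweep. The iteration operator is then $T^*T$, whose $t$th power has norm $\|T_1\|^{2t}$ by Theorem 1. Linear rules are again the slowest, in all three senses. This does not mean that the symmetric protocol is fast. In Theorem 3 we have $\|T_1\|\ge r(T)\ge1-\eta/2$, so it closes the gap by slowing down the linear rules.

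## VI. Conclusion

We have determined, up to absolute constants, how far the two-agent contraction theorem of [1] extends for nonsingular Gaussian designs with exact conditional expectations. Its one-sweep form holds for any number of agents. Its consequence that linear rules are the slowest to learn fails from three agents on. The largest loss is of order $D$ in the number of sweeps needed to halve the error, and of order $DM^{1-2/D}$ in the asymptotic rate.

## Appendix A
## Proof of Theorem 1

*Lemma 1:* Let $\mathcal K_1,\dots,\mathcal K_D$ be closed subspaces of a Hilbert space, and suppose that the map $S(f_1,\dots,f_D)=\sum_jf_j$ on $\bigoplus_j\mathcal K_j$ is bounded below. Let $T$ be the corresponding sweep on $\mathcal K=\sum_j\mathcal K_j$. Then $Z=(I-T)^{-1}$ exists and is bounded. If $f=\sum f_j$ and $g=\sum g_j$ with $f_j,g_j\in\mathcal K_j$, then
$$\langle Zf,g\rangle=\sum_{j\le k}\langle f_j,g_k\rangle. \tag{6}$$

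*Proof:* The map $S$ is an isomorphism onto $\mathcal K$. Let $P_k$ project onto $\mathcal K_k$, and define $(Lf)_k=\sum_{j<k}P_kf_j$. In a sweep starting from $u$, the updates are $d_k=P_k(u-\sum_{j<k}d_j)$. That is, $(I+L)d=S^*u$. Since $Tu=u-Sd$, we have $I-T=S(I+L)^{-1}S^*$. Hence $Z=(S^*)^{-1}(I+L)S^{-1}$, which gives (6). ∎

Write $\sigma(f)=\sum_j\|f_j\|^2$. From (6) and $TZ=Z-I$,
$$\|Zf\|^2-\|TZf\|^2=2\operatorname{Re}\langle Zf,f\rangle-\|f\|^2=\sigma(f). \tag{7}$$

Lemma 1 applies to the spaces $\mathcal L_j$, because the covariance is nonsingular. Put $Z_1=(I-T_1)^{-1}$. As $\mathcal L$ is finite-dimensional, (7) gives $\|T_1\|<1$.

*Lemma 2:* The spaces $\mathcal H_j$ satisfy the hypothesis of Lemma 1. Moreover, there are a Hilbert space $\mathcal F$ and an isometry $J:\mathcal H\to\mathcal L\otimes\mathcal F$ such that
$$Z=J^*(Z_1\otimes I)J .$$

*Proof:* The Wiener chaos decomposition [17, Ch. 4] identifies the zero-mean square-integrable functions of $\mathbf x$ isometrically with $\bigoplus_{n\ge1}\mathcal L^{\odot n}$. Here $\odot$ denotes the symmetric tensor power. It identifies $\mathcal H_j$ with $\bigoplus_{n\ge1}\mathcal L_j^{\odot n}$.

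Now $\mathcal L_j^{\odot n}\subset\mathcal L_j\otimes\mathcal L^{\otimes(n-1)}$. With $\mathcal F=\bigoplus_{n\ge0}\mathcal L^{\otimes n}$, we thus obtain an isometry $J$ such that $J\mathcal H_j\subset\mathcal L_j\otimes\mathcal F$ for every $j$.

The summation map of the spaces $\mathcal L_j\otimes\mathcal F$ is that of the $\mathcal L_j$ tensored with the identity, so it is bounded below. The same is then true for their subspaces $J\mathcal H_j$. The sweep of the spaces $\mathcal L_j\otimes\mathcal F$ is $T_1\otimes I$. Applying (6) to both families gives $\langle Zf,g\rangle=\langle(Z_1\otimes I)Jf,Jg\rangle$. ∎

Put $\tilde f=(Z_1\otimes I)Jf$. Then $\|Zf\|\le\|\tilde f\|$ and $\sigma(Jf)=\sigma(f)$. Using (7) for both families,
$$\|Zf\|^2-\|TZf\|^2=\|\tilde f\|^2-\|(T_1\otimes I)\tilde f\|^2\ge(1-\|T_1\|^2)\|Zf\|^2 .$$
Since $Z$ is onto, $\|T\|\le\|T_1\|$. The reverse inequality is immediate. ∎

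## Appendix B
## Proof of Theorem 2

Let $W(Z)=\{\langle Zf,f\rangle:\|f\|=1\}$ be the numerical range. We use the following theorem of Crouzeix and Palencia [18]. If $Z$ is a bounded operator on a complex Hilbert space and $g$ is holomorphic near the closure of $W(Z)$, then
$$\|g(Z)\|\le(1+\sqrt2)\sup_{W(Z)}|g|. \tag{8}$$

Let $\zeta=\langle Zf,f\rangle$ with $\|f\|=1$. By (7), $2\operatorname{Re}\zeta-1=\sigma(f)$. By (6) and the Cauchy–Schwarz inequality, $|\zeta|\le\frac{D+1}2\sigma(f)$. Therefore
$$1-\Big|1-\frac1\zeta\Big|^2=\frac{2\operatorname{Re}\zeta-1}{|\zeta|^2}\ge\frac2{(D+1)|\zeta|}. \tag{9}$$
Lemma 2 gives $|\zeta|\le\|Z_1\|$. Since $T=I-Z^{-1}$ and the spectrum of $Z$ lies in the closure of $W(Z)$, (8) and (9) yield
$$1-r(T)\ge\frac1{(D+1)\|Z_1\|},\qquad \|T^t\|\le(1+\sqrt2)\exp\Big(\frac{-t}{(D+1)\|Z_1\|}\Big). \tag{10}$$
We have $\|Z_1\|\le\sum_{t\ge0}\|T_1^t\|\le2\tau(T_1)$. Since $(1+\sqrt2)e^{-2}<1/2$, this proves (1).

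For the rest of the paper, put
$$\alpha=1-\frac2D,\qquad \theta=\frac{\pi\alpha}2,\qquad \omega=e^{2\pi\mathrm i/D},\qquad \kappa_l=\frac1{1-\omega^{-l}}=\frac12\Big(1-\mathrm i\cot\frac{\pi l}D\Big).$$
Note that $\tan\theta=\cot(\pi/D)$.

Vectors $g_1,\dots,g_D$ with sum zero can be written as $g_j=D^{-1/2}\sum_{l=1}^{D-1}\omega^{lj}\hat g_l$. Since $\sum_{j=1}^k\omega^{lj}=\kappa_l(\omega^{lk}-1)$, they satisfy
$$\sum_{j\le k}\langle g_j,g_k\rangle=\sum_{l=1}^{D-1}\kappa_l\|\hat g_l\|^2. \tag{11}$$

Because $r(Z_1)\le1/(1-r(T_1))$, inequality (2) follows from (10) and the next lemma.

*Lemma 3:* $\|Z_1\|\le121(M+1)^\alpha\, r(Z_1)$.

*Proof:* We first locate $W(Z_1)$. Let $\zeta=\langle Z_1f,f\rangle$ with $\|f\|=1$, and write $f_j=f/D+g_j$. Then $\sum g_j=0$ and $\sum\|g_j\|^2\le\sigma(f)\le2\operatorname{Re}\zeta$. By (6),
$$\operatorname{Im}\zeta=\operatorname{Im}\sum_{j\le k}\langle g_j,g_k\rangle+\frac1D\sum_j(D+1-2j)\operatorname{Im}\langle g_j,f\rangle .$$
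Using (11) and $\sum_j(D+1-2j)^2\le D^3/3$, we obtain
$$|\operatorname{Im}\zeta|\le\tan\theta\operatorname{Re}\zeta+\sqrt{2D\operatorname{Re}\zeta/3}.$$

Suppose that $\psi=|\arg\zeta|$ exceeds $\theta$. Then $D\cos\psi\le D\sin(\pi/D)\le\pi$. Multiplying the last inequality by $\cos\theta$ gives $\sqrt{|\zeta|}\sin(\psi-\theta)\le\sqrt{2\pi/3}\cos\theta$. Since $\psi-\theta<\pi/2$ and $\theta\ge\pi/6$,
$$\sqrt{|\zeta|}\,\sin\frac{\psi-\theta}2\le\sqrt{\pi/3}\,\cos\theta<1<4\sin\frac\theta2 .$$
This says that
$$|\arg(4+\sqrt\zeta)|<\theta/2. \tag{12}$$
If $\psi\le\theta$, then (12) is immediate. So it holds on all of $W(Z_1)$.

Put $r=r(Z_1)$. We have $r\ge1$, because $T_1$ annihilates $\mathcal L_1$. On the right half-plane define
$$\xi(\zeta)=\Big(\frac{4+\sqrt\zeta}{5\sqrt r}\Big)^{2/\alpha}.$$
On $W(Z_1)$ we have $\operatorname{Re}\xi>0$ by (12), and $|\zeta|\le25r|\xi|^\alpha$.

Let $\xi_1,\dots,\xi_M$ be the values of $\xi$ at the eigenvalues of $Z_1$, repeated according to algebraic multiplicity. Then $|\xi_j|\le1$. The function
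$$B(\zeta)=\prod_{j=1}^M\frac{\xi(\zeta)-\xi_j}{\xi(\zeta)+\bar\xi_j}$$
is holomorphic near $W(Z_1)$ and divisible by the characteristic polynomial of $Z_1$. Hence $B(Z_1)=0$.

Every factor of $B$ has modulus at most $1$ on $W(Z_1)$. Thus $|1-B|\le2$ there, and $|1-B|\le2M/(|\xi|-1)$ where $|\xi|>1$. Use the first bound for $|\xi|\le M+1$ and the second otherwise. This gives $|\xi|^\alpha|1-B|\le2(M+1)^\alpha$.

The function $g(\zeta)=\zeta(1-B(\zeta))$ therefore satisfies $g(Z_1)=Z_1$ and $|g|\le50r(M+1)^\alpha$ on $W(Z_1)$. Apply (8). ∎

## Appendix C
## Proof of Theorem 3

### A. Linear Rules

Put $b=\sqrt{1-a^2}$. The first two agents together apply the projection $\Pi$ onto the span of the $W_j$. Agent $j+2$ changes only the coefficients $\gamma$ of $U$ and $\beta_j$ of $W_j$, by
$$(\gamma,\beta_j)\mapsto(b^2\gamma-ab\beta_j,\ a^2\beta_j-ab\gamma).$$
Starting from $\gamma=0$, a sweep replaces $\beta_j$ by $a^2\sum_{i\le j}b^{2(j-i)}\beta_i$. Thus $T_1=T_1\Pi$, and on the range of $\Pi$,
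$$\Pi T_1\Pi=a^2(I-b^2N)^{-1},$$
where $N$ is the $k\times k$ lower shift matrix. This matrix is triangular, so $r(T_1)=a^2$.

Next, $\|T_1^{t+1}\|\le\|(\Pi T_1\Pi)^t\|$. The right side is at most the sum of the first $k$ Taylor coefficients of $(a^2/(1-b^2z))^t$. These are nonnegative, so evaluation at $z=1/2$ gives
$$\|T_1^{t+1}\|\le2^{k-1}\Big(\frac{a^2}{1-b^2/2}\Big)^t\le2^{k-1}e^{-tb^2/2}.$$
Taking $t=\lceil2k/b^2\rceil$ proves the bound on $\tau(T_1)$.

### B. The Rule $X_1X_2$

Put $h(x)=(x^2-1)/\sqrt2$, $q=a^4$, and $p=1-q$. In Hermite degree two, $P_j$ is the projection onto the unit vector $h(X_j)$. We have
$$h(U)=\tfrac12h(X_1)+\tfrac12h(X_2)+\phi/\sqrt2,\qquad h(X_{j+2})=\sqrt q\,h(U)+\sqrt p\,V_j,$$
where $V_j=(\sqrt2\,ab\,UW_j+b^2h(W_j))/\sqrt p$. The functions $h(X_1),h(X_2),\phi,V_1,\dots,V_k$ are orthonormal, and the residual stays in their span.

Let $x_t$ and $\beta_{j,t}$ be the coefficients of $\phi$ and $V_j$ after $t$ sweeps, so that $x_0=1$ and $\beta_{j,0}=0$. During the next sweep, let $\gamma_{j,t}$ be the inner product of the residual with $h(U)$ just after agent $j+2$ has acted. Then $\gamma_{0,t}=x_t/\sqrt2$, and
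$$\gamma_{j,t}=p\gamma_{j-1,t}-\sqrt{pq}\,\beta_{j,t},\qquad \beta_{j,t+1}=q\beta_{j,t}-\sqrt{pq}\,\gamma_{j-1,t},$$
$$x_{t+1}=x_t+(\gamma_{k,t}-\gamma_{0,t})/\sqrt2 .$$

Pass to generating functions in $z$, and put $w=(1-qz)/p$. The first two recursions show that each agent multiplies the generating function of $\gamma$ by $1/w$. The third then gives
$$\sum_{t\ge0}x_tz^t=\frac2{2-z-zw^{-k}}. \tag{13}$$
This function has a pole wherever $z\ne0$ and
$$w^{-k}=R(w),\qquad R(w)=\frac{1-2p+pw}{1-pw}=1+\frac{2p(w-1)}{1-pw}. \tag{14}$$

For $|w|=1$ we have $|1-pw|^2-|1-2p+pw|^2=4pq(1-\operatorname{Re}w)\ge0$. By the maximum principle, $|R|\le1$ on the unit disk. Every solution of (14) therefore has $|w|\ge1$.

Now put $w=e^{s/k}$ with $|s-2\pi\mathrm i|\le1$. The assumptions on $k$ give
$$|w-1|\le e^{7.3/k}-1\le12/k,\qquad p|w-1|\le q/9 .$$
Hence $|1-pw|\ge8q/9$ and $|R(w)-1|\le1/4$. On the circle $|s-2\pi\mathrm i|=1$, we have $|e^{-s}-1|\ge3-e>1/4$. By Rouché's theorem, (14) has a solution $w_0\ne1$ with $|w_0-1|\le12/k$.

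Since $|w_0|\ge1$, we have $2\operatorname{Re}(1-w_0)\le|1-w_0|^2$. The corresponding pole $z_0=1+p(1-w_0)/q$ is different from $1$ and satisfies
$$|z_0|^2\le1+\frac p{q^2}|1-w_0|^2\le1+\eta .$$

Finally, $x_t=\langle\phi-\phi^*,\phi\rangle+\langle T^t\phi^*,\phi\rangle$. The first term contributes to (13) only a pole at $1$. So the series $\sum_t\langle T^t\phi^*,\phi\rangle z^t$ has radius of convergence at most $|z_0|$, and
$$r(T)\ge\limsup_t\|T^t\phi^*\|^{1/t}\ge|z_0|^{-1}\ge1-\eta/2 .$$
The bound on $\tau(T)$ follows from $\|T^t\|\ge r(T)^t\ge1-t\eta/2$. ∎

For the remark in Section V, fix $k\ge7$ and let $a\to1$. Then $R\to1$ locally uniformly, so (14) has a solution tending to $e^{2\pi\mathrm i/k}$. Its pole has modulus $1+p(1-\cos(2\pi/k))+o(p)$. Since $p=(1+a^2)(1-a^2)$,
$$1-r(T)\le\big(4\sin^2(\pi/k)+o(1)\big)(1-r(T_1)),$$
and $4\sin^2(\pi/k)<1$.

## Appendix D
## Proof of Theorem 4

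The upper bounds follow from Theorem 2. For the lower bounds, we may use designs with fewer than $M$ attributes. Indeed, giving an agent an extra independent attribute replaces $T_1$ by $T_1\oplus0$, and does not affect rules that ignore that attribute.

Theorem 3 with $a^2=1/2$ now proves (4) for $D\ge326$. It also proves (5) when $D\ge326$ and $M<148D$. For $D<326$, the same cases follow by decreasing $c$, since both ratios are at least $1$.

It remains to prove (5) when $M\ge148D$. Put $n=\lfloor M/74\rfloor$, so that $n\ge2D$ and $n\ge M/148$.

### A. A Fractional Summation Matrix

Let $N$ be the $n\times n$ lower shift matrix, and put
$$G=I+(I-N)^{-\alpha}=I+\sum_{k=0}^{n-1}c_kN^k,\qquad c_k=\prod_{i=1}^k\frac{i-1+\alpha}i .$$
The $c_k$ decrease from $c_0=1$. The only eigenvalue of $G$ is $2$.

*Lemma 4:*

(a) There are matrices $Q_1,\dots,Q_{D-1}$, each with $n$ columns and $\lfloor32n/D\rfloor$ rows, such that
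$$G=\sum_l\kappa_lQ_l^*Q_l,\qquad \bigcap_{l<D/2}\ker Q_l=\{0\}.$$

(b) There is a unit vector $v\in\mathbb C^n$ such that $\zeta=v^*Gv$ satisfies $0<\operatorname{Re}(1/\zeta)\le4000/(Dn^\alpha)$.

*Proof of (a):* Write $G=R+\mathrm iK$ with $R$ and $K$ Hermitian. For $0<s<1$ and $x\in\mathbb C^n$,
$$x^*(I-sN)^{-\alpha}x=\frac1{2\pi}\int_0^{2\pi}(1-se^{\mathrm i\varphi})^{-\alpha}\Big|\sum_jx_je^{\mathrm ij\varphi}\Big|^2d\varphi .$$
This number lies in the sector $|\arg|\le\theta$. Letting $s\to1$ and adding $\|x\|^2$, we get $R\succeq I$ and $\pm K\prec\tan\theta\,R$.

The matrix $(I-N)^{-\alpha}$ is the upper left block of a circulant of order $2n$ with eigenvalues
$$\lambda_j=\sum_{k<n}c_ke^{\mathrm i\pi jk/n},\qquad -n<j\le n .$$
Here $\lambda_0$ is real. For $j\ne0$, summation by parts gives $|\lambda_j|\le2/|1-e^{\mathrm i\pi j/n}|\le n/|j|$. Since compression does not increase singular values, the $j$th largest singular value of $K$ is at most $2n/j$.

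Diagonalize $R^{-1/2}KR^{-1/2}$, and order its eigenvalues $t_j$ by decreasing modulus. We obtain a basis $u_1,\dots,u_n$ of $\mathbb C^n$ such that
$$G=\sum_j(1+\mathrm it_j)u_ju_j^*,\qquad |t_j|<\cot(\pi/D),\qquad |t_j|\le2n/j .$$

Assign to $j$ the index $l=\max\{1,\lfloor Dj/(16n)\rfloor\}$, which is less than $D/2$. If $l\ge2$, then $l\le D/16$ and $\cot(\pi l/D)\ge D/(4l)\ge4n/j$. So $|t_j|<\cot(\pi l/D)$ in every case. Since $\kappa_{D-l}=\bar\kappa_l$, we can write
$$1+\mathrm it_j=s_j\kappa_l+s_j'\kappa_{D-l},\qquad s_j,s_j'>0 .$$
Make $\sqrt{s_j}\,u_j^*$ a row of $Q_l$ and $\sqrt{s_j'}\,u_j^*$ a row of $Q_{D-l}$. Each index $l$ is assigned at most $32n/D$ times. Fill the remaining rows with zeros. This proves (a).

*Proof of (b):* Take $v_j=e^{2\pi\mathrm ij/n}/\sqrt n$. Then
$$\zeta=1+\sum_{k<n}(1-k/n)\,c_k\,e^{-2\pi\mathrm ik/n}.$$
Put $\Lambda=nc_n$. We use the elementary identities
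$$\sum_{k<n}(1-k/n)e^{-2\pi\mathrm ik/n}=\tfrac12-\tfrac{\mathrm i}2\cot\frac\pi n,\qquad \sum_{k<n}c_k=\frac\Lambda\alpha .$$
We also have $\Lambda=\alpha\prod_{k=1}^{n-1}(1+\alpha/k)\ge\alpha n^\alpha$. In particular, $\Lambda\ge\alpha D^\alpha\ge(D-2)/3$.

Writing $c_k=c_n+(c_k-c_n)$ gives
$$1\le\operatorname{Re}\zeta\le\frac32+\frac\Lambda\alpha-\Lambda=\frac32+\frac{2\Lambda}{D-2}\le\frac{6.5\,\Lambda}{D-2}.$$
Pairing $k$ with $n-k$ gives
$$-\operatorname{Im}\zeta=\sum_{0<k<n/2}\Big[\Big(1-\frac kn\Big)c_k-\frac knc_{n-k}\Big]\sin\frac{2\pi k}n\ \ge\ \frac{c_n}2\cot\frac\pi n\ \ge\ \frac\Lambda8 .$$
Here we used that each bracket is at least $(1-2k/n)c_n$. Hence $\operatorname{Re}(1/\zeta)\le416/((D-2)\Lambda)$. Finally, $(D-2)\Lambda\ge\alpha^2Dn^\alpha\ge Dn^\alpha/9$. ∎

### B. The Design

We modify the matrices $Q_l$ in two steps. First, multiply each on the left by a unitary matrix so that $Q_lv$ is a multiple of the first coordinate vector $\mathbf e_1$. This preserves Lemma 4(a).

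Second, append $\lceil4n/D\rceil$ rows to each $Q_l$, and let $\mathcal B$ be the set of indices of the new rows. For $l\le D/2$, the new rows are zero. For $l>D/2$, they form a matrix $\delta B_l$ with $\delta>0$, where
$$\bigcap_{l>D/2}\ker B_l=\mathbb Cv .$$
Such matrices exist because there are at least $D/4$ indices $l$ with $D/2<l<D$.

Each $Q_l$ now has $m\le37n/D$ rows, and $Q_lv$ is still a multiple of $\mathbf e_1$. The matrix $G_\delta=\sum_l\kappa_lQ_l^*Q_l$ satisfies $v^*G_\delta v=\zeta$, and it tends to $G$ as $\delta\to0$. Fix $\delta$ so small that every eigenvalue $g$ of $G_\delta$ is nonzero and has $\operatorname{Re}(1/g)\ge1/3$.

Define the injective map $Q:\mathbb C^n\to(\mathbb C^m)^D$ by
$$(Qz)_j=D^{-1/2}\sum_{l=1}^{D-1}\omega^{lj}Q_lz ,$$
and let $\mathcal V$ be its range. Let $A_0$ be the $D\times D$ block matrix with every block equal to $I_m$. For a block matrix $A$, let $\operatorname{tril}A$ be its block lower triangular part, including the diagonal. Then $\mathcal V\subset\ker A_0$, and (11) gives
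$$Q^*(\operatorname{tril}A_0)Q=G_\delta. \tag{15}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Put $E=(Q^+)^*Q^+$, where $Q^+$ is the pseudoinverse, so that $Q^*EQ=I$. For $\epsilon>0$, the matrix
$$A=A_0+\epsilon^{2/3}\Pi+\epsilon E$$
is positive definite.

Let $\mathbf w=(\mathbf w_1,\dots,\mathbf w_D)$ be a circularly symmetric complex Gaussian vector with $\mathbb E[\bar{\mathbf w}\mathbf w^T]=A$. Agent $j$ observes the real and imaginary parts of $\mathbf w_j$. This is a design with $2Dm\le74n\le M$ real attributes.

We now let $\epsilon\to0$ with everything else fixed.

*Lemma 5:* Let $F_\epsilon=F_0+\epsilon^{2/3}F_1+\epsilon F_2+o(\epsilon)$ be Hermitian matrices with $F_0,F_1\succeq0$. Suppose that the columns of $V$ form a basis of $\ker(F_0+F_1)$, and that $V^*F_2V=\nu I$ with $\nu>0$. Then $\epsilon F_\epsilon^{-1}\to VV^*/\nu$.

*Proof:* Extend the columns of $V$ to a basis, and write the form $F_\epsilon/\epsilon$ in that basis. The first diagonal block tends to $\nu I$, and the off-diagonal blocks are bounded. The least eigenvalue of the second diagonal block tends to infinity. By the block inversion formula, the inverse tends to $\operatorname{diag}(I/\nu,0)$. ∎

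### C. Linear Rules

The space $\mathcal L$ is the orthogonal sum of the span of the entries of $\mathbf w$ and its complex conjugate. Both summands are invariant under every $P_j$, and the eigenvalues of $T_1$ on them are conjugate. It suffices to consider the first.

The functions $\sum_jx_j^T\mathbf w_j$ have Gram matrix $A$. By (6), $Z_1$ acts on their coefficients as $A^{-1}\operatorname{tril}A$. By Lemma 5,
$$\epsilon A^{-1}\operatorname{tril}A\to QQ^*\operatorname{tril}A_0 .$$
By (15), the nonzero eigenvalues of the limit are the eigenvalues $g$ of $G_\delta$. They give eigenvalues $1-\epsilon/g+o(\epsilon)$ of $T_1$, each of modulus at most $1-\epsilon/3+o(\epsilon)$.

The other eigenvalues of $Z_1$ on this summand are $o(1/\epsilon)$. By (9), the corresponding eigenvalues of $T_1$ have modulus less than $1-\epsilon$ for small $\epsilon$. Thus
$$1-r(T_1)\ge\epsilon/3-o(\epsilon). \tag{16}$$

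### D. Quadratic Rules

Consider the functions $\sum_j\mathbf w_j^TX_j\mathbf w_j$, where the $X_j$ are complex symmetric $m\times m$ matrices. Given $\mathbf w_j$, each $\mathbf w_k$ is a complex-linear function of $\mathbf w_j$ plus independent circular noise. Hence $P_j$ maps these functions to functions of the form $\mathbf w_j^TX_j\mathbf w_j$. They therefore form an invariant subspace for $T$, to which Lemma 1 applies.

By Wick's formula,
$$\big\langle\mathbf w_j^TX_j\mathbf w_j,\ \mathbf w_k^TX_k'\mathbf w_k\big\rangle=2\operatorname{tr}\big(X_k'^{\,*}A_{kj}X_jA_{kj}^T\big).$$
We drop the common factor $2$, and stack the $X_j$ into a $Dm\times m$ matrix $X$. Write $A_{kj}=I+\Delta_{kj}$, where $\Delta_{kj}=O(\epsilon^{2/3})$. Because $X_j$ and $X_k'$ are symmetric, the two terms linear in $\Delta_{kj}$ are equal. The Gram form is therefore
$$\operatorname{tr}\big[X'^{\,*}(A_0+2\epsilon^{2/3}\Pi+2\epsilon E)X\big]+O(\epsilon^{4/3})\,\|X\|\,\|X'\|. \tag{17}$$
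Its block lower triangular part tends to $\operatorname{tr}[X'^{\,*}(\operatorname{tril}A_0)X]$.

To apply Lemma 5, we need the common kernel of the first two forms in (17). It consists of the stacks with symmetric blocks whose columns lie in $\mathcal V$. These are the stacks $X=QY$, with $Y\in\mathbb C^{n\times m}$, for which every $Q_lY$ is symmetric. We claim that this holds exactly when $Y$ is a multiple of $v\mathbf e_1^T$.

For $l<D/2$, the rows of $Q_lY$ indexed by $\mathcal B$ vanish. By symmetry, so do its columns indexed by $\mathcal B$. These $Q_l$ have no common kernel, so the columns of $Y$ indexed by $\mathcal B$ vanish.

It follows that, for every $l$, the columns of $Q_lY$ indexed by $\mathcal B$ vanish, and hence so do its rows. Thus $B_lY=0$ for all $l>D/2$, which gives $Y=vy^T$ for some vector $y$. Now each $Q_lY$ is a multiple of $\mathbf e_1y^T$, and $Q_lv\ne0$ for some $l$. Symmetry forces $y\in\mathbb C\mathbf e_1$. The converse is immediate, and the claim is proved.

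The kernel is thus spanned by $X_*=Qv\mathbf e_1^T$. We have
$$\operatorname{tr}(X_*^*\,2E\,X_*)=2,\qquad \operatorname{tr}\big(X_*^*(\operatorname{tril}A_0)X_*\big)=v^*G_\delta v=\zeta .$$
By (6) and Lemma 5, the restriction of $\epsilon Z$ to our subspace tends to a rank-one operator with eigenvalue $\zeta/2$. So $T$ has an eigenvalue $1-2\epsilon/\zeta+o(\epsilon)$ with a quadratic eigenfunction, and
$$1-r(T)\le2\epsilon\operatorname{Re}(1/\zeta)+o(\epsilon). \tag{18}$$

Combining (16), (18), and Lemma 4(b), we obtain
$$\liminf_{\epsilon\to0}\frac{1-r(T_1)}{1-r(T)}\ge\frac1{6\operatorname{Re}(1/\zeta)}\ge\frac{Dn^\alpha}{24000}.$$
Since $n\ge M/148$, this proves the lower bound in (5). ∎
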